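\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Talagrand's Inequality for Quantized Linear Maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Talagrand's convex distance inequality for the signs of a Gaussian vector whose covariance may be singular. The constant is dimension-free if the correlation matrix has bounded norm and all its principal submatrices of some proportional size have bounded inverses. An example shows that bounded norm alone is not enough. Under the same assumptions we obtain the Efron--Stein inequality, up to an exponentially small error, and for centered vectors the Littlewood--Offord inequality with the optimal rate.

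These results apply to $Y=\sgn(Wx)$, where $x$ is standard normal and $W$ is a typical fixed realization of an $n\times d$ Gaussian matrix with $n=O(d)$. Every convex $1$-Lipschitz function of $Y$ then has subgaussian fluctuations of constant order. Zou and Vershynin had shown this for linear functions and square matrices.
\end{abstract}

\section{Introduction: Beyond Linear Functions}

How closely does $Y=\sgn(Wx)$ resemble a vector of independent signs? In this question $x$ is standard normal in $\R^d$, and the $n\times d$ Gaussian matrix $W$ is drawn once and then held fixed. Responding to a question of Bombari, Zou and Vershynin~\cite{ZV} showed for $n=d$ that linear functions of $Y$ are subgaussian.

For independent signs much more is true. Talagrand's inequality~\cite{Tal} gives the same concentration for every convex Lipschitz function, such as the distance to a subspace. In the other direction, the Littlewood--Offord inequality of Erd\H{o}s~\cite{Erd} prevents linear functions from concentrating too much. We prove both for $Y$, with high probability over $W$, whenever $n=O(d)$. This allows $n=3d$, where all but an exponentially small fraction of the $2^n$ sign patterns have probability zero~\cite{Cov}.

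\begin{itemize}
\item \textbf{Concentration (Theorem~\ref{thm:main}):}
The method of~\cite{ZV}, which goes back to Barber and Kolar~\cite{BK}, splits off an isotropic Gaussian summand. A singular Gaussian vector has no such summand. We use instead that a small perturbation can change the signs of only those coordinates that are near zero. There are few of them. If small sets of coordinates are well conditioned, we can therefore move one while the others stay frozen. This yields Talagrand's inequality with a constant that depends polynomially on a \emph{restricted} condition number.

\item \textbf{Anti-concentration (Theorem~\ref{thm:LO}):}
Moving the nearly vanishing coordinates all at once gives the Littlewood--Offord inequality for centered Gaussian vectors, in terms of the same parameter. Section~\ref{sec:application} checks that this parameter is bounded for Gaussian matrices with $n=O(d)$.
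\end{itemize}

\section{Main Result: Convex Concentration for Gaussian Signs}

Rescaling a coordinate does not change its sign, so we work with correlation matrices $R$, that is, positive semidefinite matrices with unit diagonal. We write $R_B$ for the principal submatrix indexed by $B$, and $y^i$ for the vector $y\in\{-1,1\}^n$ with its $i$-th sign flipped. The letters $C,c$ denote positive absolute constants.

\begin{definition}[Restricted condition number]
For an $n\times n$ correlation matrix $R$ and $1\le m\le n$, let
\[
\kappa_m(R)\coloneqq\frac{\lambda_{\max}(R)}{\min_{1\le|B|\le m}\lambda_{\min}(R_B)},
\qquad
\Gamma_m(R)\coloneqq\frac nm\,\kappa_m(R).
\]
\end{definition}

For $m=n$ both quantities equal the usual condition number. For $m$ a small fraction of $n$, they can be bounded even when $R$ is singular.

\begin{definition}[Adaptive bounded differences]
A function $f$ on a discrete cube has \emph{adaptive bounded differences} if for each point $y$ there is a nonnegative vector $b(y)$ with $\|b(y)\|_2\le1$ such that
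\[
f(y)-f(y')\le\sum_i b_i(y)\one_{\{y_i\ne y_i'\}}\qquad\text{for all }y'.
\]
\end{definition}

The ordinary bounded-differences condition is the case where $b$ does not depend on $y$.

\begin{theorem}[Talagrand's inequality for Gaussian signs]\label{thm:main}
Let $X\sim\mathcal N(\mu,R)$, where $\mu\in\R^n$ and $R$ is a correlation matrix with $\Gamma=\Gamma_m(R)<\infty$. Let $Y=\sgn(X)$. If $f$ has adaptive bounded differences, then
\begin{equation}\label{eq:main}
\E\exp\big(\lambda(f(Y)-\E f(Y))\big)\le\exp(C\Gamma^5\lambda^2)\qquad\text{for all }\lambda\in\R.
\end{equation}
The same bound holds when $Y$ is replaced by the concatenation of $N\le e^{m/8}$ independent copies of $\sgn(X)$.
\end{theorem}

In~\cite[Theorem~1]{ZV} the input need not be quantized, but $b$ is fixed and the bound involves the full condition number. Remark~\ref{rem:examples} shows that quantization is what allows the restricted one to take its place.

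\begin{proof}
Put $\kappa=\kappa_m(R)$. As $R$ has unit diagonal, $\lambda_{\max}(R)\le\kappa$ and $\lambda_{\min}(R_B)\ge1/\kappa$ for $|B|\le m$. If $m<4$, then $N=1$, $\Gamma\ge n/3$, and $f$ oscillates by at most $\sqrt n$, so Hoeffding's lemma applies. Assume that $m\ge4$. Write $X=\mu+Wx$, where $x$ is standard normal and $W$ is a deterministic matrix with unit rows $w_1,\dots,w_n$. No two rows are parallel.

\medskip
\noindent\emph{Step 1: The frozen coordinates.}
Define
\[
\eta=\frac{m}{20n\sqrt\kappa},\qquad
\Lambda=\frac\kappa\eta,\qquad
\varphi(t)=\sin^4\Big(\frac\pi2\min\Big\{\frac{|t|}\eta,1\Big\}\Big),\qquad
\omega=-(\log\varphi)''.
\]
The function $\varphi$ has a Lipschitz derivative, and $0\le\omega\le\pi^2\eta^{-2}\varphi^{-1/2}$ almost everywhere. Given $X$, form a random set $A$ by including each index $l$ independently with probability $1-\varphi(X_l)$. Thus $l\in A$ if $X_l=0$, and $l\notin A$ if $|X_l|\ge\eta$. For every function $F$ of sets,
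\begin{equation}\label{eq:delete}
\E\big[\one_{\{l\notin A\}}F(A)\mid X\big]=\varphi(X_l)\,\E\big[F(A\setminus l)\mid X\big].
\end{equation}

Let $A_i=A\cup\{i\}$ and $Y_{-i}=(Y_l)_{l\ne i}$. For a function $F$ of $A_i$ and $Y_{-i}$, we write
\[
\E[\delta(X_i)F]\coloneqq p_{X_i}(0)\,\E[F\mid X_i=0],
\]
where $p_{X_i}$ is the density of $X_i$. This is a Gaussian surface integral over the \emph{wall} $\{X_i=0\}$.

The set $A_i$ is rarely large:
\begin{equation}\label{eq:bad}
\PP\{|A_i|\ge m-1\}\le e^{-m/2},\qquad
\E\big[\delta(X_i)\one_{\{|A_i|\ge m-1\}}\big]\le e^{-m/2}.
\end{equation}
Indeed, this event requires $k=m-2\ge m/2$ coordinates other than $X_i$ to lie in $[-\eta,\eta]$. Any $k$ such coordinates have covariance at least $I/\kappa$, with or without conditioning on $X_i$. Their joint density is then at most $(\kappa/2\pi)^{k/2}$. In both cases the probability is at most $\binom nk(\eta\sqrt\kappa)^k\le(e/10)^k\le e^{-m/2}$.

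\medskip
\noindent\emph{Step 2: Directions of motion.}
Fix $v\in\R^n$. For $|B|\le m$, let $W_B$ consist of the rows indexed by $B$, and put
\[
u_B=u_B(v)=W_B^\top R_B^{-1}v_B,\qquad u_\emptyset=0.
\]
This is the vector in the span of $(w_l)_{l\in B}$ with $\ip{u_B}{w_l}=v_l$ for all $l\in B$. We claim that
\begin{equation}\label{eq:directions}
\|u_B\|_2^2\le\kappa\|v\|_2^2,\qquad
\sum_{l=1}^n\ip{u_B}{w_l}^2\le\kappa\|v\|_2^2,\qquad
\sum_{l=1}^n\ip{u_{B\setminus l}}{w_l}^2\le5\kappa^2\|v\|_2^2.
\end{equation}
The first two bounds follow from $\|u_B\|_2^2=v_B^\top R_B^{-1}v_B$ and the definition of $\kappa$.

For the third, let $(w_l^*)_{l\in B}$ be the basis dual to $(w_l)_{l\in B}$ in their span. For $l\in B$ we have
\[
u_B-u_{B\setminus l}=\big(v_l-\ip{u_{B\setminus l}}{w_l}\big)w_l^*.
\]
Take the inner product with $w_l^*$, which is orthogonal to $u_{B\setminus l}$ and has norm at least $1$. This gives $|\ip{u_{B\setminus l}}{w_l}|\le|v_l|+|(R_B^{-1}v_B)_l|$. So the indices in $B$ contribute at most $4\kappa^2\|v\|_2^2$, and the second bound covers the other indices.

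\medskip
\noindent\emph{Step 3: Restriction to a line.}
In this step and the next, we allow $X=\xi+\sqrt s\,Wx$ with any $\xi\in\R^n$ and $s\in(0,1]$. The definitions of $\varphi$ and $A$ do not change.

Fix $i$ and take for $v$ the $i$-th coordinate vector. On the event $|A_i|\le m$, put $u=u_{A_i}$ and $\tau_l=\ip u{w_l}$. Condition on $A_i$, on $Y_{-i}$, and on the projection of $x$ onto $u^\perp$, and call this information $\mathcal L$. The vector $x$ is now confined to a line parallel to $u$, which we parametrize by $X_i$. Along this line $X_l$ moves with speed $\tau_l$. In particular, the coordinates in $A_i\setminus i$ do not move.

The conditional density $q$ of $X_i$ is therefore proportional to
\[
e^{-\|x\|_2^2/2}\prod_{l\notin A_i}\varphi(X_l)
\]
on the interval where the signs $Y_{-i}$ have their prescribed values, and it is zero elsewhere. On this interval $q=e^{-V}$, where
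\[
V''=\frac{\|u\|_2^2}{s}+\sum_{l\notin A_i}\omega(X_l)\tau_l^2\ge0.
\]
At distance $\varepsilon$ from a finite endpoint, $q=O(\varepsilon^4)$, $V'=O(\varepsilon^{-1})$ and $V''=O(\varepsilon^{-2})$. Hence the integrals below converge, and integration by parts produces no terms at the endpoints.

Although $V''$ is unbounded, it is small on average over $A$, whatever the value of $X$:
\begin{equation}\label{eq:curvature}
\E\big[\one_{\{|A_i|\le k\}}V''(X_i)^2\mid X\big]
\le\frac{C\Lambda^4}{s^2}\,\PP\{|A_i|\le k+1\mid X\},\qquad k\le m-1.
\end{equation}
To see this, use \eqref{eq:directions} and the Cauchy--Schwarz inequality to get
\[
(V'')^2\le\frac{2\kappa^2}{s^2}+2\kappa\sum_{l\notin A_i}\omega(X_l)^2\tau_l^2.
\]
By \eqref{eq:delete} and the third bound in \eqref{eq:directions}, the conditional expectation of the last sum on the event $|A_i|\le k$ equals
\[
\sum_{l\ne i}\varphi(X_l)\omega(X_l)^2\,
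\E\big[\one_{\{|A_i\setminus l|\le k\}}\ip{u_{A_i\setminus l}}{w_l}^2\mid X\big]
\le\frac{5\pi^4\kappa^2}{\eta^4}\,\PP\{|A_i|\le k+1\mid X\}.
\]
This proves \eqref{eq:curvature}.

We also need two facts about $q$. Let $p_+$ and $p_-$ be the masses that it gives to the positive and negative half-lines. For every $r>0$,
\begin{equation}\label{eq:line}
\sup q\le\Big(\int(V'')^2q\Big)^{1/4},\qquad
q(0)\le Cp_\pm^{3/4}\Big(\int_{-r}^r\big(r^{-4}+(V'')^2\big)q\Big)^{1/4}.
\end{equation}
The first follows from $\sup q\le\int|V'|q$ and $\int(V')^2q=\int V''q$.

For the second, let $\chi(t)=(1-|t|/r)_+$, and take all norms in this paragraph with respect to $q$. Put $K=\|\chi V'\|_4$. Integrating $(\chi q)'=(\chi'-\chi V')q$ over either half-line and using H\"older's inequality, we get $q(0)\le p_\pm^{3/4}(\|\chi'\|_4+K)$. Integration by parts gives
\[
K^4=\int\big(\chi^4(V')^3\big)'q\le4K^3\|\chi'\|_4+3K^2\|\chi^2V''\|_2.
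\]
Thus $K\le4\|\chi'\|_4+(3\|\chi^2V''\|_2)^{1/2}$, and \eqref{eq:line} follows.

\medskip
\noindent\emph{Step 4: Estimates under a change of measure.}
Let $g:\{-1,1\}^n\to\R$, functions $\alpha_i\ge0$, and a number $\ell\le1$ satisfy
\begin{equation}\label{eq:g}
|g(y)-g(y^i)|\le\min\{\ell,\ \alpha_i(y)+\alpha_i(y^i)\}\qquad\text{for all }y\text{ and }i.
\end{equation}
Let $h=e^g$, and let $D_ih$ be the value of $h$ at $y_i=1$ minus its value at $y_i=-1$. Inside expectations, all these functions are evaluated at $Y$. Let $\nu$ be the probability measure with density $h/\E h$ with respect to $\PP$. We claim that
\begin{align}
\nu\{|A_i|\le m-1,\ |X_i|\le r\}&\le\frac{C\Lambda r}{\sqrt s}\qquad\text{for all }r>0,\label{eq:slab}\\
\frac{\E\big[\delta(X_i)\one_{\{|A_i|\le m-2\}}|D_ih|\big]}{\E h}
&\le\frac{C\Lambda}{\sqrt s}\,\big(\E_\nu\alpha_i^{4/3}\big)^{3/4}\,
\nu\{|A_i|\le m-1,\ |X_i|\le\sqrt s\}^{1/4}.\label{eq:wall}
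\end{align}
The point is that $h$ is nearly constant on the lines of Step~3. Let $\bar h=\max\{h(Y),h(Y^i)\}$. It depends only on $Y_{-i}$, and $h\le\bar h\le eh$.

Condition on $\mathcal L$ and use the first bound in \eqref{eq:line}, followed by H\"older's inequality:
\[
\E\big[h\one_{\{|A_i|\le m-1,\,|X_i|\le r\}}\big]
\le2r\,\E\big[\bar h\one_{\{|A_i|\le m-1\}}\sup q\big]
\le2r(\E\bar h)^{3/4}\,\E\big[\bar h\one_{\{|A_i|\le m-1\}}V''(X_i)^2\big]^{1/4}.
\]
Since $\bar h$ is a function of $X$, the estimate \eqref{eq:curvature} now gives \eqref{eq:slab}.

By Fubini's theorem, the numerator in \eqref{eq:wall} equals $\E[\one_{\{|A_i|\le m-2\}}q(0)|D_ih|]$. Let $\alpha_i^\pm$ be the values of $\alpha_i$ at $y_i=\pm1$. Then
\[
|D_ih|\le\bar h(\alpha_i^++\alpha_i^-),\qquad
p_\pm(\alpha_i^\pm)^{4/3}\le\E\big[\alpha_i^{4/3}\mid\mathcal L\big].
\]
Apply the second bound in \eqref{eq:line} with $r=\sqrt s$, once for each sign. By H\"older's inequality, the numerator is at most
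\[
C\,\E\big[\bar h\alpha_i^{4/3}\big]^{3/4}\,
\E\Big[\bar h\one_{\{|A_i|\le m-2,\,|X_i|\le\sqrt s\}}\big(s^{-2}+V''(X_i)^2\big)\Big]^{1/4}.
\]
The estimate \eqref{eq:curvature} with $k=m-2$ gives \eqref{eq:wall}.

\medskip
\noindent\emph{Step 5: An entropy inequality.}
We return to $X=\mu+Wx$. Write $\Ent h=\E[h\log h]-\E h\log\E h$ and $\osc g=\max g-\min g$. We show that \eqref{eq:g} implies
\begin{equation}\label{eq:LSI}
\Ent e^g\le C\Gamma^5\,\E\Big[e^g\sum_i\alpha_i^2\Big]+C\kappa n\ell^2e^{2\osc g-m/2}\,\E e^g.
\end{equation}

Normalize $h=e^g$ so that $\E h=1$. Realize $x$ as the endpoint $x_1$ of a standard Brownian motion $(x_t)$ with filtration $(\F_t)$. Given $\F_t$, the vector $X$ has the form considered in Steps~3 and~4, with $\xi=\mu+Wx_t$ and $s=1-t$.

As a function of $x$, the variable $h$ is piecewise constant, with distributional gradient $\sum_i\delta(X_i)(D_ih)w_i$. So the martingale $H_t=\E[h\mid\F_t]$ satisfies
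\[
dH_t=\sum_ia_{i,t}\ip{w_i}{dx_t},\qquad a_{i,t}=\E[\delta(X_i)D_ih\mid\F_t].
\]
Split $a_{i,t}=a'_{i,t}+a''_{i,t}$ according to whether $|A_i|\le m-2$ or not. It\^o's formula and $\lambda_{\max}(R)\le\kappa$ give
\begin{equation}\label{eq:ito}
\Ent h=\frac12\E\int_0^1\frac{\|\sum_ia_{i,t}w_i\|_2^2}{H_t}\,dt
\le\kappa\sum_i\E\int_0^1\frac{(a'_{i,t})^2+(a''_{i,t})^2}{H_t}\,dt.
\end{equation}

Fix $i$ and define
\[
M_t=\E_\nu\big[\alpha_i^{4/3}\mid\F_t\big],\qquad
\rho_t=\frac1{1-t}\,\nu\big\{|A_i|\le m-1,\ |X_i|\le\sqrt{1-t}\ \big|\ \F_t\big\}^{1/2}.
\]
The process $M_t$ is a continuous $\nu$-martingale. By \eqref{eq:wall},
\[
\E\frac{(a'_{i,t})^2}{H_t}=\E_\nu\Big(\frac{a'_{i,t}}{H_t}\Big)^2\le C\Lambda^2\,\E_\nu\big[M_t^{3/2}\rho_t\big].
\]
Let $T$ be a stopping time. On the event $T<1$, the strong Markov property lets us apply \eqref{eq:slab} given $\F_T$, with $s=1-T$ and $r=\sqrt{1-t}$. Together with Jensen's inequality, this gives
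\[
\E_\nu\Big[\int_T^1\rho_t\,dt\ \Big|\ \F_T\Big]
\le C\sqrt\Lambda\int_T^1\Big(\frac{1-t}{1-T}\Big)^{1/4}\frac{dt}{1-t}=4C\sqrt\Lambda.
\]
Take for $T$ the first time at which $M_t^{3/2}\ge z$, and integrate over $z>0$. Doob's inequality in $L^{3/2}(\nu)$ then yields
\[
\E_\nu\int_0^1M_t^{3/2}\rho_t\,dt\le C\sqrt\Lambda\,\E_\nu\sup_tM_t^{3/2}\le C\sqrt\Lambda\,\E_\nu\alpha_i^2.
\]
Since $\kappa\Lambda^{5/2}\le C\Gamma^5$, the terms $a'_{i,t}$ in \eqref{eq:ito} contribute at most the first term of \eqref{eq:LSI}.

For the remaining terms, put $J_t=\E[\delta(X_i)\one_{\{|A_i|\ge m-1\}}\mid\F_t]$. The conditional density of $X_i$ is at most $(1-t)^{-1/2}$, and hence so is $J_t$. Also $\E J_t\le e^{-m/2}$ by \eqref{eq:bad}. As $|a''_{i,t}|\le\ell J_t\max h$,
\[
\E\frac{(a''_{i,t})^2}{H_t}\le\ell^2\,\frac{(\max h)^2}{\min h}\,\E J_t^2\le\frac{\ell^2e^{2\osc g-m/2}}{\sqrt{1-t}}.
\]
Integrating in $t$ and summing over $i$ proves \eqref{eq:LSI}.

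\medskip
\noindent\emph{Step 6: Truncation and conclusion.}
We treat $N$ copies at once, as the columns of an $n\times N$ matrix. Fix $\lambda>0$. For each point $z$ of the cube, put
\[
\tilde b_{ij}(z)=
\begin{cases}
\min\{\lambda b_{ij}(z),1\}&\text{if }\lambda\sum_lb_{lj}(z)\le m/8,\\
0&\text{otherwise.}
\end{cases}
\]
The inequality $(t-1)_+\le t^2/4$ and the Cauchy--Schwarz inequality show that
\[
\sum_{i,j}(\lambda b_{ij}-\tilde b_{ij})\le\frac{\lambda^2}4+\frac8m\sum_j\Big(\lambda\sum_ib_{ij}\Big)^2\le\frac{9n}m\lambda^2.
\]
By hypothesis, $f(y)=\max_z\big[f(z)-\sum b_{ij}(z)\one_{\{y_{ij}\ne z_{ij}\}}\big]$. So the function
\[
g(y)=\max_z\Big[\lambda f(z)-\sum_{i,j}\tilde b_{ij}(z)\one_{\{y_{ij}\ne z_{ij}\}}\Big]
\]
satisfies $0\le g-\lambda f\le9\Gamma\lambda^2$.

If $z$ attains the maximum for $y$, then $g(y)-g(y')\le\sum\tilde b_{ij}(z)\one_{\{y_{ij}\ne y'_{ij}\}}$ for all $y'$. Hence one flip changes $g$ by at most $\min\{\lambda,1\}$, and replacing one column changes it by at most $m/8$. Moreover, the functions $\alpha_{ij}(y)=(g(y)-g(y^{ij}))_+$ satisfy $\sum\alpha_{ij}^2\le\lambda^2$.

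Let $|\theta|\le1$. Use the subadditivity of entropy over the independent columns~\cite[Theorem~4.10]{BLM}, and apply \eqref{eq:LSI} in each column to $\theta g$ and $|\theta|\alpha_{ij}$. Since $nNe^{-m/4}\le8n/m$, we get
\[
\Ent e^{\theta g}\le C\theta^2\lambda^2\big(\Gamma^5+\kappa nNe^{-m/4}\big)\E e^{\theta g}\le C\Gamma^5\theta^2\lambda^2\,\E e^{\theta g}.
\]
This says that the derivative of $\theta^{-1}\log\E e^{\theta g}$ is at most $C\Gamma^5\lambda^2$. Integrating between $0$ and $\pm1$ gives $\log\E e^{\pm(g-\E g)}\le C\Gamma^5\lambda^2$. Replacing $g$ by $\lambda f$ costs at most $9\Gamma\lambda^2$, which proves \eqref{eq:main} for both signs of $\lambda$.
\end{proof}

The two familiar forms of Talagrand's inequality follow. Recall that the convex distance from $y$ to a nonempty set $S\subseteq\{-1,1\}^n$ is
\[
d_T(y,S)=\max_{b\ge0,\ \|b\|_2\le1}\ \min_{z\in S}\ \sum_ib_i\one_{\{y_i\ne z_i\}}.
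\]

\begin{corollary}\label{cor:convex}
In the setting of Theorem~\ref{thm:main}, every nonempty set $S$ of sign patterns satisfies
\[
\PP\{Y\in S\}\,\PP\{d_T(Y,S)\ge t\}\le\exp(-ct^2/\Gamma^5),\qquad t\ge0,
\]
and every convex function $f$ that is $1$-Lipschitz in the Euclidean norm satisfies
\[
\|f(Y)-\E f(Y)\|_{\psi_2}\le C\Gamma^{5/2}.
\]
\end{corollary}

\begin{proof}
The function $d_T(\cdot,S)$ has adaptive bounded differences, with $b(y)$ a maximizer in its definition, and it vanishes on $S$. By Markov's inequality and \eqref{eq:main} at $\pm\lambda$, the product of probabilities is at most $\exp(2C\Gamma^5\lambda^2-\lambda t)$. Now optimize over $\lambda\ge0$. For the second claim, apply \eqref{eq:main} to $f/2$, taking for $b_i(y)$ the absolute values of the entries of a subgradient of $f$ at $y$.
\end{proof}

\begin{corollary}[Efron--Stein inequality]\label{cor:ES}
Let $Y=\sgn(X)$ be as in Theorem~\ref{thm:main}, with $m\ge4$. For every $f:\{-1,1\}^n\to\R$,
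\[
\Var f(Y)\le C\Gamma^5\sum_i\E\Var\big(f(Y)\mid Y_{-i}\big)+C\kappa_m(R)\,ne^{-m/2}\|f\|_\infty^2.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:LSI} to $g=\varepsilon f$, with $\ell=2\varepsilon\|f\|_\infty$ and $\alpha_i=\varepsilon|f-\E[f\mid Y_{-i}]|$. The conditional expectation may be defined arbitrarily on values of $Y_{-i}$ that have probability zero. Divide by $\varepsilon^2$ and let $\varepsilon\to0$.
\end{proof}

\begin{remark}[Two counterexamples]\label{rem:examples}
A bound on $\lambda_{\max}(R)$ does not imply convex concentration. Neither does a partition into two well-conditioned blocks, the device used for linear functions in~\cite{ZV}. Let $n=2k$, let $G,Z_1,\dots,Z_k$ be independent standard normal variables, and set
\[
X_i=Z_i,\qquad X_{k+i}=\frac{Z_i+G/\sqrt k}{\sqrt{1+1/k}},\qquad i\le k.
\]
Each half has condition number at most $2$, and $\lambda_{\max}(R)\le3$. The function $f(y)=\big(\frac12\sum_{i\le k}(y_i-y_{k+i})^2\big)^{1/2}$ is convex and $1$-Lipschitz. Given $G$, the number of indices with $Y_i\ne Y_{k+i}$ is binomial with mean asymptotic to $|G|\sqrt{k/2\pi}$. Hence $k^{-1/4}f(Y)\to(2/\pi)^{1/4}|G|^{1/2}$ in probability, and $f(Y)$ has fluctuations of order $n^{1/4}$.

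Without quantization, even the ordinary bounded-differences inequality fails when $\Gamma$ is bounded. Let $W$ be a typical $2d\times d$ Gaussian matrix, as in Section~\ref{sec:application}. Distinct vectors in its range differ in more than $d$ coordinates. Let $f$ be the Hamming distance to $\{Wx:x_1\le0\}$, truncated at $d$. Changing one coordinate changes $f$ by at most $1$, yet $f(Wx)=d\,\one_{\{x_1>0\}}$ has fluctuations of order $d$ rather than $\sqrt d$.

We have not optimized the power of $\Gamma$. We also do not know whether, for bounded $\lambda_{\max}(R)$, it suffices to control submatrices of bounded size.
\end{remark}

\begin{remark}[Earlier work]
For linear functions, a bound on $\lambda_{\max}(R)$ is enough, by Hoeffding's lemma and the Gaussian H\"older inequality of Chen, Dafnis and Paouris~\cite{CDP}. For strongly log-concave and log-smooth vectors, approximate tensorization of entropy was proved by Ascolani, Lavenant and Zanella~\cite{ALZ}, and a bounded-differences inequality by Roth~\cite{Roth}. That class contains no singular Gaussian vector. Talagrand's inequality has been extended to dependent variables under mixing or Dobrushin conditions, for example by Samson~\cite{Sam} and Paulin~\cite{Pau}. We assume no such condition on the signs.

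Several ingredients of the proof are borrowed. Moving orthogonally to nearly tight constraints is familiar from discrepancy theory~\cite{LM}. The martingale formula for entropy is used as in~\cite{CHL}, and the stopping-time argument in Step~5 is the martingale Carleson embedding. Step~6 ends with Herbst's argument, following the entropy approach to the convex distance inequality in~\cite{BLM}.
\end{remark}

\section{Anti-Concentration: A Littlewood--Offord Inequality}

The same random set $A$ limits how much a linear function of $Y$ can concentrate.

\begin{theorem}[Littlewood--Offord inequality for Gaussian signs]\label{thm:LO}
Let $X\sim\mathcal N(0,R)$, where $R$ is a correlation matrix with $\Gamma=\Gamma_m(R)<\infty$, and let $Y=\sgn(X)$. If $a\in\R^n$ has at least $k\ge1$ coordinates with $|a_i|\ge1$, then
\[
\sup_{t\in\R}\PP\{|\ip aY-t|<1\}\le\frac{C\Gamma^3}{\sqrt k}.
\]
\end{theorem}

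For $R=I$ this is, up to the constant, the theorem of Erd\H{o}s~\cite{Erd}. The rate $k^{-1/2}$ is already optimal in that case.

\begin{proof}
If $m<4$, then $\Gamma\ge n/3$ and there is nothing to prove. Otherwise keep the notation of Steps~1--3 above, with $s=1$. Changing the signs of coordinates does not affect $\Gamma$, so we may assume that $a_i\ge1$ on a set $I$ of $k$ indices. Let $S=\{y:|\ip ay-t|<1\}$. Let $F_i$ indicate that $Y$ belongs to $S$ after its $i$-th coordinate is set to $-1$. We bound the quantity
\[
\Phi=\sum_{i\in I}\E\big[\delta(X_i)\one_{\{|A_i|\le m-1\}}F_i\big]
\]
from both sides.

\medskip
\noindent\emph{Step 1: Upper bound.}
Let $h(y)=\one_{\{\ip ay\ge t+1\}}$, so that $F_i\le D_ih$ for $i\in I$. The joint density of $x$ and the event $A=B$ is
\[
p_B(x)=\gamma(x)\prod_{l\in B}(1-\varphi(X_l))\prod_{l\notin B}\varphi(X_l),
\]
where $\gamma$ is the standard normal density. For $|B|\le m-1$, let $\partial_B$ be the derivative in the direction $u_B=u_B(\one_I)$. The density $p_B$ vanishes on the walls indexed by $l\notin B$, and $A_i=A$ on the $i$-th wall. Summing over $|B|\le m-1$, we obtain
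\[
\Phi\le\sum_B\int p_B\,\partial_Bh=-\sum_B\int h\,\partial_Bp_B
\le\Big(\sum_B\int\frac{(\partial_Bp_B)^2}{p_B}\Big)^{1/2}
=\Big(-\sum_B\int p_B\,\partial_B^2\log p_B\Big)^{1/2}.
\]
The last two integrals are over $\{p_B>0\}$, and the last equality uses $\int\partial_B^2p_B=0$.

With $\tilde\omega=-(\log(1-\varphi))''$, we have
\[
-\partial_B^2\log p_B=\|u_B\|_2^2+\sum_{l\in B\cap I}\tilde\omega(X_l)+\sum_{l\notin B}\omega(X_l)\ip{u_B}{w_l}^2.
\]
Both $\varphi\omega$ and $(1-\varphi)\tilde\omega=\varphi''+(\varphi')^2/(1-\varphi)$ are at most $C\eta^{-2}$. Average over $A$ given $X$, using \eqref{eq:delete} and \eqref{eq:directions}. Each of the three terms contributes at most $C\Lambda^2k$. Therefore $\Phi\le C\Lambda\sqrt k$.

\medskip
\noindent\emph{Step 2: Lower bound.}
Fix $i\in I$, and let $q=e^{-V}$ be the conditional density of $X_i$ on its line. Extended by zero, $q$ has a Lipschitz derivative and satisfies $q''\ge-V''q$ almost everywhere. Hence
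\[
q(0)-2q(-z)+q(-2z)\ge-r\int_{-\infty}^0V''q\qquad\text{for }0<z\le r.
\]
Averaging over $z$ gives
\[
q(0)\ge\int\zeta q-r\int_{-\infty}^0V''q,\qquad\text{where }\ \zeta=\frac2r\one_{(-r,0)}-\frac1{2r}\one_{(-2r,0)}.
\]
Multiply by $\one_{\{|A_i|\le m-1\}}F_i$, take expectations, and sum over $i\in I$. Since $F_i=\one_S(Y)$ when $X_i<0$, the estimates \eqref{eq:curvature} and \eqref{eq:bad} yield
\[
\Phi\ge\E\Big[\one_S(Y)\sum_{i\in I}\zeta(X_i)\Big]-C\Lambda^2rk\,\PP\{Y\in S\}-\frac{2k}re^{-m/2}.
\]

For $r\le1/10$ we have $\E\zeta(X_i)\ge1/3$ and $\E\zeta(X_i)^2\le C/r$. Expand $\zeta$ in Hermite polynomials. Every entrywise power of $R$ has norm at most $\lambda_{\max}(R)$ by the Schur product theorem, so $\Var\sum_{i\in I}\zeta(X_i)\le C\kappa k/r$. Choosing $r=c\Lambda^{-2}$ with $c$ small, we conclude that
\[
\Phi\ge\frac k4\,\PP\{Y\in S\}-C\Lambda\sqrt{\kappa k}-C\Lambda^2ke^{-m/2}.
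\]
Compare this with Step~1. Since $\Lambda=20\kappa^{3/2}n/m$ and $e^{-m/2}\le m^{-1/2}\le(n/m)^{1/2}k^{-1/2}$, the theorem follows.
\end{proof}

\section{Application: Sign-Quantized Rectangular Linear Maps}\label{sec:application}

We return to the question in the introduction. The sign patterns of $Wx$ label the cells into which the rows of $W$ cut $\R^d$, so the result can also be read as a statement about random hyperplane tessellations.

\begin{corollary}\label{cor:application}
For every $\beta\ge1$ there are $C_\beta,c_\beta>0$ with the following property. Let $n\le\beta d$, and let $W\in\R^{n\times d}$ have independent $\mathcal N(0,1)$ entries. Let $Y=\sgn(Wx)$ for an independent $x\sim\mathcal N(0,I_d)$. With probability at least $1-4e^{-d/64}$ over $W$, the following hold conditionally on $W$.
\begin{enumerate}
\item[(a)] Let $1\le N\le e^{c_\beta n}$, and let the columns of $\mathbf Y\in\{-1,1\}^{n\times N}$ be independent copies of $Y$. Every convex function $f$ that is $1$-Lipschitz in the Frobenius norm satisfies
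\[
\|f(\mathbf Y)-\E f(\mathbf Y)\|_{\psi_2}\le C_\beta.
\]
\item[(b)] Every $a\in\R^n$ with at least $k\ge1$ coordinates of absolute value at least $1$ satisfies
\[
\sup_t\PP\{|\ip aY-t|<1\}\le C_\beta/\sqrt k.
\]
\item[(c)] Let $p$ be the law of $Y$. Every set $S$ of sign patterns with $C_\beta e^{-c_\beta n}\le p(S)\le1/2$ satisfies
\[
\sum_{y\in S}\ \sum_{i:\,y^i\notin S}\min\{p(y),p(y^i)\}\ge c_\beta\,p(S).
\]
\end{enumerate}
\end{corollary}

The function $f$, the vector $a$ and the set $S$ may all depend on $W$. Bombari's question concerns part (a) with $n=d$, $N=1$ and $f$ linear.

\begin{proof}
Choose $\varepsilon\in(0,1)$ with $\varepsilon\log(e/\varepsilon)\le1/(64\beta)$, and take $c_\beta\le\varepsilon/16$. If $\varepsilon n<4$, then $N=1$ and all three claims hold for $C_\beta$ large enough. Otherwise put $m=\lfloor\varepsilon n\rfloor\ge4$. Then
\[
\frac{\varepsilon n}2\le m\le\frac d{64},\qquad\binom nm\le e^{d/64},\qquad N\le e^{m/8}.
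\]
For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$~\cite[Corollary~5.35]{Ver}. Apply this with $t=\sqrt d/4$ to $W$ and to each of its submatrices with $m$ rows. With probability at least $1-4e^{-d/64}$, the norm of $W$ is at most $3\sqrt{\beta d}$, and all these submatrices have their singular values in $[\sqrt d/2,3\sqrt d/2]$.

On this event the lengths of the rows lie in the same interval. The correlation matrix $R$ of $Wx$ thus satisfies $\lambda_{\max}(R)\le36\beta$ and $\lambda_{\min}(R_B)\ge1/9$ for $|B|\le m$. Hence
\[
\Gamma_m(R)\le648\beta/\varepsilon.
\]
Part (a) follows from Corollary~\ref{cor:convex}, and part (b) from Theorem~\ref{thm:LO}.

For part (c), apply Corollary~\ref{cor:ES} to $f=\one_S$, whose variance is at least $p(S)/2$. An edge from $y\in S$ to $y^i\notin S$ contributes at most $\min\{p(y),p(y^i)\}$ to the sum of conditional variances, and no other edge contributes. The error term is at most $p(S)/4$ when $C_\beta$ is large enough.
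\end{proof}

\begin{thebibliography}{BLM13}

\bibitem[ALZ24]{ALZ}
F.~Ascolani, H.~Lavenant and G.~Zanella.
Entropy contraction of the Gibbs sampler under log-concavity.
arXiv:2410.00858, 2024.

\bibitem[BK18]{BK}
R.~F. Barber and M.~Kolar.
ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models.
\emph{Ann. Statist.} 46 (2018), 3422--3450.

\bibitem[BLM13]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[CDP15]{CDP}
W.-K. Chen, N.~Dafnis and G.~Paouris.
Improved H\"older and reverse H\"older inequalities for Gaussian random vectors.
\emph{Adv. Math.} 280 (2015), 643--689.

\bibitem[CHL97]{CHL}
M.~Capitaine, E.~P. Hsu and M.~Ledoux.
Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces.
\emph{Electron. Commun. Probab.} 2 (1997), 71--81.

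\bibitem[Cov65]{Cov}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Trans. Electron. Comput.} 14 (1965), 326--334.

\bibitem[Erd45]{Erd}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

\bibitem[LM15]{LM}
S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM J. Comput.} 44 (2015), 1573--1582.

\bibitem[Pau14]{Pau}
D.~Paulin.
The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems.
\emph{Electron. J. Probab.} 19 (2014), no.~68.

\bibitem[Rot26]{Roth}
V.~Roth.
Preprint on McDiarmid's inequality under dependence, 2026, as described in~\cite{ZV}.

\bibitem[Sam00]{Sam}
P.-M. Samson.
Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.
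\emph{Ann. Probab.} 28 (2000), 416--461.

\bibitem[Tal95]{Tal}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 81 (1995), 73--205.

\bibitem[Ver12]{Ver}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012, 210--268.

\bibitem[ZV26]{ZV}
G.~Zou and R.~Vershynin.
On the subgaussianity of quantized linear maps: An AI-assisted note.
arXiv:2605.27563, 2026.

\end{thebibliography}

\end{document}
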